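\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norms}[1]{\left\| #1 \right\|}
\newcommand{\dotprod}[2]{\left\langle #1,#2 \right\rangle}

\begin{document}
\title{Gradient-Free Methods for Overparameterized Black Box Problems with Unbounded Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Overparameterized Black Box Problems with Unbounded Noise}
\institute{}
\maketitle

\begin{abstract}
Lobanov and Gasnikov asked for the level of adversarial noise beyond which an overparameterized black-box problem cannot be solved. We show that their oracle $f(x,\xi)+\delta(x)$ has no such level when samples can be queried repeatedly and act through linearly independent features. The losses are smooth, convex and non-negative, and neither they nor the features are known. Three such samples suffice to remove an arbitrary, unbounded $\delta$. After one calibration, four noisy calls give any loss value in a prescribed ball to a prescribed accuracy, up to a common constant. For linear models the calibration takes $O(d+\log\Gamma)$ calls, where $d$ is the dimension and $\Gamma$ is a condition number. Under interpolation we also let the noise depend on the sample, provided that one known signed sum of the $m$ losses remains exact. For linear models in general position, and nonzero weights of both signs, this problem can be solved for all losses if and only if $m\le d$. Both results rest on a method for convex minimization from gradients multiplied by an unknown invertible matrix. Finally, if independence is weakened to the absence of a feature shared by all samples, exponentially many calls can be necessary.
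\end{abstract}

\section{Introduction}\label{sec:intro}

A gradient-free method is usually judged by three criteria: the number $N$ of successive rounds, the number $T$ of oracle calls, and the largest level $\Delta$ of adversarial noise that it tolerates. The last criterion matters because accurate function values are expensive. One would like to know how inaccurate they can be before the noiseless convergence rate is lost.

Lobanov and Gasnikov~\cite{LG} studied this question for overparameterized models, which have more parameters than data. Their oracle returns $f(x,\xi)+\delta(x)$ with $|\delta(x)|\le\Delta$. For $L$-smooth convex losses on $\R^d$ and a minimizer of norm at most $R$, they gave the sufficient level $\Delta=\varepsilon^2/(dLR^2)$ for accuracy $\varepsilon$. They left open how far this level can be raised, and where convergence becomes impossible.

Their analysis expresses overparameterization through a small gradient variance $\sigma_*^2$ at the minimizer. This condition alone gives no protection from noise. It holds with $\sigma_*=0$ when all samples have the same loss, so the barriers for a single convex function apply. An overparameterized linear model typically has a further property: its feature vectors are linearly independent. We show that this property changes the answer.

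Subtracting the replies for two samples cancels $\delta(x)$. What remains, however, is a difference of convex functions, and descent on it increases one of the two losses. Independence makes the gradient of the difference a fixed linear image of the gradient of the sum. The linear map is unknown and indefinite, and the main task is to optimize without it. Our contributions are as follows.
\begin{itemize}
\item We minimize a smooth convex function of $n$ variables from gradients multiplied by an unknown invertible matrix. This takes $\tilde O(n^3)$ calls, and $\tilde O(n^2)$ under a growth condition. Accuracy and conditioning enter only through a logarithm (Theorem~\ref{th:scrambled}).

\item For the oracle of~\cite{LG}, three samples with independent features make the admissible noise infinite. A method that uses differences of values in a bounded region, and tolerates some positive noise level, keeps its guarantee. The cost is a factor of four in $T$ and one calibration, whose length does not depend on $\varepsilon$ (Theorem~\ref{th:common}).

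\item Under interpolation, we let the adversary control $m-1$ of the $m$ degrees of freedom in the vector of losses. We determine exactly when the one remaining signed sum suffices (Theorems~\ref{th:one} and~\ref{th:lower}(a)).

\item For the oracle of~\cite{LG}, we prove an exponential lower bound for interpolating problems in which no feature is shared by all samples, although the replies then determine the minimizers (Theorem~\ref{th:lower}(b)).
\end{itemize}
Our methods reuse samples and query outside the ball of radius $R$. They need the dimension of the relevant feature space and an upper bound on a condition number. We count oracle calls in the real-number model.

\subsection{Related works}

\paragraph{Adversarial noise.}
Singer and Vondr\'ak~\cite{SV} proved lower bounds for erroneous value oracles, and Belloni et al.~\cite{BLNR} showed that noise of order $\varepsilon/d$ is admissible. Li and Risteski~\cite{LR} found the threshold for Lipschitz convex functions up to logarithms. For smooth convex functions on a ball, polynomially many calls cannot tolerate more than $\tilde O(\varepsilon^{3/2}/(\sqrt{dL}R)+\varepsilon/d)$~\cite{PPTG}. Recent works treat the three criteria under higher smoothness~\cite{Loginov} and the cost of oracle accuracy~\cite{Suvorikova}. In these results the admissible amplitude of adversarial noise vanishes with $\varepsilon$. Our exponential lower bound applies the hiding argument of~\cite{SV,LR,PPTG} to a new family.

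\paragraph{Hidden low-dimensional structure.}
The condition on $\sigma_*$ in~\cite{LG} follows Woodworth and Srebro~\cite{WS}. Low effective dimension has been used to reduce the number of function evaluations~\cite{Wang,Yue}, and we take the random embedding from~\cite{Wang}. Recovering a hidden subspace from sampled gradients is a known technique for ridge functions~\cite{FSV}. In our setting the gradient of an individual loss is not observable.

\paragraph{Cutting planes and unknown directions.}
We use the center of gravity method~\cite{Levin,Newman} in a space of affine maps, and query a zero of the current map. This is related to playing a fixed point of a candidate deviation in regret minimization and equilibrium computation~\cite{GGM,PR,DFFPS}. There the relevant deviations map a known convex set into itself. Our map need not preserve any such set, so we must also keep its zero away from infinity. Unknown matrix gains appear in adaptive control as the unmixing problem~\cite{Martensson}.

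\subsection{Notations}
We write $\norms{\cdot}$ for the Euclidean and operator norms, $\norms{\cdot}_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. For $z\in\R^n$ let $\bar z=(z,1)\in\R^{n+1}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The minimum of $\psi$ is $\psi^*$, and
\[
\psi^{\rm ev}(x)=\psi(x)+\psi(-x)-2\psi(0).
\]
Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithms.

\subsection{Paper Organization}
Section~\ref{sec:prelim} states the problem. Section~\ref{sec:scrambled} gives the first-order method, and Section~\ref{sec:main} gives the gradient-free results. Section~\ref{sec:example} illustrates them on least squares, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Technical Preliminaries}\label{sec:prelim}
We consider the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^d}\big\{f(x):=\mathbb E[f(x,\xi)]\big\}.
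\end{equation}
Losses of numbered samples are denoted by $f_i$. In a finite sum, $f=\frac1m\sum_{i=1}^m f_i$. A point $x$ is an $\varepsilon$-solution if $f(x)-f^*\le\varepsilon$.

\subsection{Assumptions on the Objective Function}

\begin{assumption}\label{ass:convex}
Every loss is non-negative, convex and $L$-smooth on $\R^d$.
\end{assumption}

\begin{assumption}[Interpolation]\label{ass:interp}
Some $x^*$ with $\norms{x^*}\le R$ minimizes every loss.
\end{assumption}
Assumption~\ref{ass:interp} is the case $\sigma_*=0$ of~\cite{LG}. Theorem~\ref{th:common} does not need it.

\begin{definition}
The \emph{feature space} $V_i$ of a loss $f_i$ is the span of all its gradients, and $\Pi_i$ is the orthogonal projector onto $V_i$. For $\Gamma\ge1$, subspaces $W_1,\dots,W_k$ are \emph{$\Gamma$-independent} if
\[
\max_j\norms{v_j}\le\Gamma\norms{v_1+\dots+v_k}\qquad\text{for all }v_1\in W_1,\dots,v_k\in W_k.
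\]
\end{definition}
Always $f_i(x)=f_i(\Pi_ix)$. In a linear model $f_i(x)=\ell_i(\dotprod{a_i}{x})$ with non-constant $\ell_i$, the space $V_i$ is the line through $a_i$. Linearly independent subspaces are $\Gamma$-independent for all large $\Gamma$.

\begin{definition}
Finitely many losses with average $\psi$ are \emph{$\Gamma$-nondegenerate} if $\psi^{\rm ev}(v)\ge LR^2/\Gamma$ for all $v\in\sum_iV_i$ with $\norms v=\Gamma R$.
\end{definition}
Under Assumption~\ref{ass:convex} this also holds for all large $\Gamma$ (Lemma~\ref{lem:growth}). Our bounds on $N$ and $T$ depend only on $\log\Gamma$.

\subsection{Assumptions on the Gradient-Free Oracle}
A call at $(x,\xi)$ returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x,\xi)$. Any $x\in\R^d$ may be queried, and a sample may be used again. Calls chosen together form one round. We consider two noise models. Neither bounds the amplitude of $\delta$ or requires it to be continuous.

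\begin{assumption}[Common noise]\label{ass:common}
$\delta(x,\xi)=\delta(x)$ does not depend on $\xi$.
\end{assumption}
This is the oracle of~\cite{LG} with $\Delta=\infty$.

\begin{assumption}[One clean sum]\label{ass:one}
Problem~\eqref{eq:problem} is a finite sum. For a known $w\in\R^m$ with $\sum_i|w_i|=1$, we have $\left|\sum_iw_i\delta(x,i)\right|\le\Delta_0$ for all $x$.
\end{assumption}
Common noise satisfies Assumption~\ref{ass:one} with $\Delta_0=0$ whenever $\sum_iw_i=0$. Given $w$, we put
\[
V_+=\sum_{i:\,w_i>0}V_i,\qquad V_-=\sum_{i:\,w_i<0}V_i .
\]

\section{Cutting-Plane Method with Scrambled Gradient}\label{sec:scrambled}
A signed sum of losses leads to the following first-order oracle.

\begin{definition}[Scrambled Gradient Oracle]\label{def:scrambled}
Let $\phi:\R^n\to\R$ and $\nabla\phi(z)=MF(z)$ for a fixed, unknown, invertible matrix $M$. A call at $z$ returns a vector $g$ with $\norms{g-F(z)}\le\zeta$.
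\end{definition}
One reply excludes no half-space of candidate minimizers $z^*$, because $M$ could turn it in any direction. Convexity does give
\[
\dotprod{F(z)}{M^\top z-M^\top z^*}\ge\phi(z)-\phi^*,
\]
and the left side is linear in the $n\times(n+1)$ matrix $[M^\top,-M^\top z^*]$. We therefore localize a multiple of this matrix. If a candidate $\Theta$ satisfies $\Theta\bar z=0$, then a call at $z$ produces a cut through $\Theta$, whatever the reply is.

\begin{algorithm}[ht]
\caption{Null-Vector Cutting-Plane Method}\label{alg:cut}
\textbf{Input}: Conditioning bound $\Lambda$, query radius $\rho$.\\
Let $s=1/(n^2+n+1)$ and $K_0=\{\Theta\in\R^{n\times(n+1)}:\norms\Theta_F\le2\}$.
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State Let $C_t$ be the center of gravity of $K_t$
\State Choose $\Theta_t\in(1-s)C_t+sK_t$ and $z_t$ with $\Theta_t\bar z_t=0$ and $\norms{\bar z_t}\le\rho$
\State Obtain the reply $g_t$ at $z_t$
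\State \textbf{if} $\norms{g_t}\norms{\bar z_t}\le\Lambda^{-5}$ \textbf{then} stop
\State $K_{t+1}=\{\Theta\in K_t:\dotprod{g_t}{\Theta\bar z_t}\ge0\}$
\EndFor
\end{algorithmic}
\textbf{Output}: The last $z_t$.
\end{algorithm}

\begin{theorem}\label{th:scrambled}
Let $\Lambda\ge32n$. Let $\phi$ be convex and $\Lambda$-smooth, with a minimizer $\norms{z^*}\le\Lambda$, and let $\norms M,\norms{M^{-1}}\le\Lambda$. A deterministic method with the oracle of Definition~\ref{def:scrambled} finds $z$ with $\phi(z)-\phi^*\le1/\Lambda$ as follows, where $c$ is an absolute constant.
\begin{enumerate}
\item[(a)] If $\zeta\le\Lambda^{-cn}$, it makes $O(n^3\log\Lambda)$ calls, at points of norm at most $\Lambda^{cn}$.
\item[(b)] If $\zeta\le\Lambda^{-c}$ and $\phi^{\rm ev}(z)\ge\norms z/\Lambda$ whenever $\norms z\ge\Lambda$, it makes $O(n^2\log\Lambda)$ calls, at points of norm at most $\Lambda^{c}$.
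\end{enumerate}
\end{theorem}
The hypotheses on $\phi$ and $M$ persist when $\Lambda$ is increased, so the theorem covers every accuracy. The method does not recover $M$, which the replies need not determine. The delicate point is line~3: invertible matrices do not form a convex set, so the affine map $z\mapsto C_t\bar z$ may have no zero. The proof is in Appendix~\ref{app:scrambled}.

\section{Main Result}\label{sec:main}
We begin with common noise. Suppose that a linear map $P$ preserves the features of sample 1 and erases those of sample 2. Then $f_1(Px)-f_2(Px)=f_1(x)-f_2(0)$, and the noise cancels in
\begin{equation}\label{eq:clean}
\hat f(x,\xi)=\big[f_\delta(x,\xi)-f_\delta(x,1)\big]+\big[f_\delta(Px,1)-f_\delta(Px,2)\big].
\end{equation}
Algorithm~\ref{alg:cal} finds such a map using a third sample. It evaluates only combinations of losses whose coefficients sum to zero, and it computes gradients by central differences.

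\begin{algorithm}[ht]
\caption{Calibration of the Oracle}\label{alg:cal}
\textbf{Input}: Samples $1,2,3$, feature dimension $n$, parameters $\Gamma,\Lambda,\zeta$.
\begin{algorithmic}[1]
\State Draw $U\in\R^{d\times n}$ with independent standard Gaussian entries
\State Let $F$ be the gradient of $z\mapsto(f_1^{\rm ev}+f_2^{\rm ev}-2f_3^{\rm ev})(RUz)/(LR^2)$
\For{$j=1,\dots,n$ in parallel}
\State Use Theorem~\ref{th:scrambled}(b) to find $z_j$ with $\norms{F(z_j)-\Lambda^{-3}e_j}\le\Lambda^{-4}$
\State For $a\ne b$, compute $g_j^{ab}$ within $\zeta$ of $\nabla(f_a^{\rm ev}-f_b^{\rm ev})(RUz_j)/(LR)$
\EndFor
\State Solve the convex system $X_1+X_2+X_3=I_d$, $\norms{X_i}\le3\Gamma$, $\norms{X_ig_j^{ab}}\le3\Gamma\zeta$ for all $j$ and all $\{a,b,i\}=\{1,2,3\}$
\end{algorithmic}
\textbf{Output}: $P=X_1^\top$.
\end{algorithm}

\begin{theorem}\label{th:common}
Let Assumptions~\ref{ass:convex} and~\ref{ass:common} hold. Suppose that three given samples are $\Gamma$-nondegenerate, satisfy $\norms{\nabla f_i(0)}\le LR$, and have $\Gamma$-independent feature spaces of known total dimension $n\ge1$. For any $\Delta>0$ and $\beta\in(0,1/2]$, Algorithm~\ref{alg:cal} with suitable parameters uses
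\[
N_0=O\left(n^2\log\frac{n\Gamma}{\beta}\right)\text{ rounds},\qquad
T_0=O\left(nd+n^4\log\frac{n\Gamma}{\beta}\right)\text{ calls}.
\]
With probability at least $1-\beta$, for all $\xi$ and all $\norms x\le\Gamma R$,
\[
\hat f(x,\xi)=f(x,\xi)-f_2(0)+\delta'(x),\qquad|\delta'(x)|\le\Delta .
\]
\end{theorem}
The bound on $\nabla f_i(0)$ follows from Assumption~\ref{ass:interp}, and otherwise can be met by enlarging $R$. The target level $\Delta$ affects only the finite-difference step. No independence is required of the remaining samples. The proof is in Appendix~\ref{app:common}.

Consider any method that uses only differences of values in the ball of radius $\Gamma R$, and that works at some positive noise level with $N$ rounds and $T$ calls. After a successful calibration, running it on~\eqref{eq:clean} gives the same guarantee with
\[
N+N_0\ \text{ rounds},\qquad 4T+T_0\ \text{ calls},\qquad\text{and no bound on }\delta .
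\]
Since $\Gamma$ may be increased, any bounded query region is covered. For these problems the three criteria do not compete once the oracle is calibrated.

We now turn to the stronger adversary. When $\Delta_0=0$, it can choose $m-1$ of the replies at each point freely.

\begin{theorem}\label{th:one}
Let Assumptions~\ref{ass:convex}, \ref{ass:interp} and~\ref{ass:one} hold with $|w_i|\ge1/(\Gamma m)$ for all $i$. Let $V_+,V_-$ be $\Gamma$-independent, of known total dimension $n\ge1$. For $\varepsilon\in(0,LR^2]$ and $\beta\in(0,1/2]$ put $\Lambda_0=n\Gamma LR^2/(\beta\varepsilon)$. A gradient-free method finds an $\varepsilon$-solution with probability at least $1-\beta$ as follows, where $c$ is an absolute constant.
\begin{enumerate}
\item[(a)] If $\Delta_0\le\varepsilon\Lambda_0^{-cn}$, then $N=O(n^3\log\Lambda_0)$ and $T=O(mn^4\log\Lambda_0)$. The queries have norm at most $\sqrt d\,R\Lambda_0^{cn}$.
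\item[(b)] If $\Delta_0\le\varepsilon\Lambda_0^{-c}$ and the losses are $\Gamma$-nondegenerate, then $N=O(n^2\log\Lambda_0)$ and $T=O(mn^3\log\Lambda_0)$. The queries have norm at most $\sqrt d\,R\Lambda_0^{c}$.
\end{enumerate}
\end{theorem}
Here $N$ and $T$ do not depend on $d$. The theorem includes common noise with only two samples. Its proof is in Appendix~\ref{app:one}. The next result shows what happens without independence.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] Fix nonzero subspaces $V_1,\dots,V_m$ and weights $w$. Suppose that some $w_i=0$, or that $V_+\cap V_-\ne\{0\}$. Then for some $\varepsilon>0$ there are two problems with these feature spaces that have identical oracles and no common $\varepsilon$-solution. Both satisfy Assumptions~\ref{ass:convex}, \ref{ass:interp} and~\ref{ass:one} with $\Delta_0=0$.
\item[(b)] Let $d$ be a multiple of $3$ and $\varepsilon=LR^2/1024$. For every randomized method with $T$ calls there is a sum of three losses, satisfying Assumptions~\ref{ass:convex}--\ref{ass:common} and $V_1\cap V_2\cap V_3=\{0\}$, on which it finds an $\varepsilon$-solution with probability at most $3(T+1)e^{-d/96}$.
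\end{enumerate}
\end{theorem}
Theorems~\ref{th:one} and~\ref{th:lower}(a) give an exact criterion. One clean sum suffices for all interpolating losses with given nonzero feature spaces if and only if no weight vanishes and $V_+\cap V_-=\{0\}$.

Take a linear model with feature vectors in general position, and let $m_+\ge1$ weights be positive and the other $m_-\ge1$ negative. If $m\le d$, then $V_+\cap V_-=\{0\}$. If $m>d$, the dimensions $\min\{m_\pm,d\}$ sum to more than $d$. \emph{The criterion is then exactly the overparameterization condition $m\le d$.}

In part (b), the minimizers are precisely the points where the three gradients coincide, because a common gradient lies in $V_1\cap V_2\cap V_3$. The oracle thus determines the minimizers, but finding one takes exponentially many calls. Both parts are proved in Appendix~\ref{app:lower}.

\begin{remark}[Unknown signs]
The method of Theorem~\ref{th:one} evaluates only $\sum_iw_if_i$. If this sum is supplied directly, $w$ need not be known. A server that sees only an aggregate can therefore fit the data of all workers, provided their features are independent, even if an unknown fixed subset of them reverses the signs of their losses.
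\end{remark}

\section{Model Example}\label{sec:example}
The experiment in~\cite{LG} uses $f_i(x)=(\dotprod{a_i}{x}-b_i)^2$ with $m<d$. Suppose that the system has a solution of norm at most $R$ and unit rows, so that $L=2$. Let $\nu>0$ be the smallest singular value of the matrix formed by three of the rows. Their average loss satisfies $\psi^{\rm ev}(v)\ge\frac23\nu^2\norms v^2$ on their span. Theorem~\ref{th:common} therefore applies with $n=3$ and any $\Gamma\ge2/\nu$. The calibration takes $O(d+\log(\Gamma/\beta))$ calls, comparable to a constant number of finite-difference gradients.

Two samples cannot replace three in Theorem~\ref{th:common}. For every $\theta$,
\[
x_1^2-x_2^2=(x_1\cosh\theta+x_2\sinh\theta)^2-(x_1\sinh\theta+x_2\cosh\theta)^2,
\]
so the difference of two losses determines neither of them. All these pairs have the same minimizer, which is what Theorem~\ref{th:one} finds.

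With three equations in two variables, one clean sum can lose the minimizer too. The expression
\[
(x_1-t)^2+(x_2-t)^2-\tfrac12(x_1+x_2-2t)^2=\tfrac12(x_1-x_2)^2
\]
does not depend on the solution $(t,t)$.

\section{Conclusion}\label{sec:conclusion}
The noise tolerance of an overparameterized problem depends on the geometry of its features, which the variance at the minimizer does not capture. For smooth convex non-negative losses, three reusable samples with independent features remove common noise of any amplitude. Under interpolation, a single exact signed sum suffices precisely when no weight vanishes and its positive and negative parts use independent features. We do not know whether the powers of $n$ in Theorems~\ref{th:scrambled} and~\ref{th:one} are optimal, or whether the exponentially large query radius in their parts (a) is necessary.

\appendix
\begin{center}\LARGE\bf APPENDIX\end{center}

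\section{Auxiliary Facts and Results}

\subsection{Standard inequalities}
A convex $H$-smooth function with a minimizer satisfies
\begin{equation}\label{eq:smooth}
\norms{\nabla\phi(z)}^2\le2H(\phi(z)-\phi^*).
\end{equation}
Suppose that the values of an $H$-smooth function on $\R^n$ are known within $\eta$. Central differences with step $\tau$ then give its gradient, from $2n$ values, with error at most
\begin{equation}\label{eq:fd}
\sqrt n\,(H\tau/2+\eta/\tau).
\end{equation}
By Gr\"unbaum's theorem~\cite{Grunbaum}, a half-space containing the center of gravity of a convex body contains at least a $1/e$ fraction of its volume. By the extremal property of Chebyshev polynomials, every real polynomial $p$ of degree at most $n$ satisfies
\begin{equation}\label{eq:cheb}
|p(1)|\le(4/s)^n\max_{0\le\lambda\le s}|p(\lambda)|,\qquad0<s\le1.
\end{equation}

\subsection{Nondegeneracy}
\begin{lemma}\label{lem:growth}
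Finitely many losses satisfying Assumption~\ref{ass:convex} are $\Gamma$-nondegenerate for all large $\Gamma$. If they are $\Gamma$-nondegenerate, their average $\psi$ satisfies
\begin{equation}\label{eq:growth}
\psi^{\rm ev}(v)\ge LR\norms v/\Gamma^2\qquad\text{for }v\in V=\textstyle\sum_iV_i,\quad\norms v\ge\Gamma R.
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi^{\rm ev}$ is convex, even, non-negative and zero at the origin. Hence $\psi^{\rm ev}(tv)/t$ is nondecreasing in $t>0$, which gives~\eqref{eq:growth}.

Suppose that $\psi^{\rm ev}$ vanishes on $\R u$ for some $u\in V$. Each $f_i$ is then affine on $\R u$, and it is constant there because it is non-negative. Convexity gives $\dotprod{\nabla f_i(x)}{tu-x}\le f_i(0)-f_i(x)$ for all $t$ and $x$. Thus $u\perp V_i$ for all $i$, and $u=0$.

The zero set of $\psi^{\rm ev}$ in $V$ is therefore closed, convex, symmetric and free of lines, so it is bounded. On a large sphere $\psi^{\rm ev}$ has a positive minimum, and this minimum is nondecreasing in the radius. This proves the first claim. \qed
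\end{proof}

\subsection{Random embedding}
\begin{lemma}\label{lem:embed}
Let $f_+,f_-$ be convex, with smoothness constants summing to at most $HL$. Let their gradients lie in $\Gamma$-independent subspaces $W_+,W_-$, and let $V=W_++W_-$ have dimension $n\ge1$. Draw a standard Gaussian $U\in\R^{d\times n}$ and put
\[
\phi(z)=\frac{(f_++f_-)(RUz)}{LR^2},\qquad D(z)=\frac{(f_+-f_-)(RUz)}{LR^2},\qquad\sigma=\frac{3n^{3/2}}{\beta}.
\]
With probability at least $1-\beta$ the following hold.
\begin{enumerate}
\item[(i)] $\norms U\le\sqrt{3dn/\beta}$. The map $z\mapsto\Pi_VUz$ is a bijection onto $V$ with singular values in $[1/\sigma,\sigma]$, where $\Pi_V$ is the orthogonal projector onto $V$.
\item[(ii)] $\phi$ is convex, and both $\phi$ and $D$ are $H\sigma^2$-smooth.
\item[(iii)] $\nabla\phi=M\nabla D$ for a fixed matrix with $M^2=I$ and $\norms M\le2\Gamma\sigma^2$.
\end{enumerate}
\end{lemma}
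\begin{proof}
In an orthonormal basis of $V$, the map in (i) is a standard Gaussian $n\times n$ matrix $S$. By Markov's inequality for squared Frobenius norms, the upper bounds on $\norms U$ and $\norms S$ each fail with probability at most $\beta/3$.

The smallest singular value of $S$ is at least $n^{-1/2}$ times the least distance from a column to the span of the others. Each distance is the absolute value of a standard Gaussian, so it is below $\beta/(3n)$ with probability at most $\beta/(3n)$. A union bound proves (i). Claim (ii) follows because $f_\pm$ depend only on $\Pi_Vx$.

Define $J:V\to V$ by $J(v_++v_-)=v_+-v_-$. Then $J^2=I$, $\norms J\le2\Gamma$, and $\nabla(f_++f_-)=J\nabla(f_+-f_-)$. The restriction $B$ of $U^\top$ to $V$ is the adjoint of the map in (i). So (iii) holds with $M=BJB^{-1}$. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:scrambled}}\label{app:scrambled}
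We first analyze Algorithm~\ref{alg:cut} in case (a), and under the one-sided condition
\begin{equation}\label{eq:onesided}
\phi(z)-\phi^*\ge\norms z/\Lambda\qquad\text{whenever }\norms z\ge\Lambda.
\end{equation}
Case (b) is reduced to~\eqref{eq:onesided} at the end. Let $k=n(n+1)$, so that $1/s=k+1\le3n^2$. Choose
\[
\rho=\Lambda^{6n},\ \ \mu=\Lambda^{-12}\rho^{-2}\ \text{ in case (a)},\qquad
\rho=\Lambda^{18},\ \ \mu=\Lambda^{-15}\ \text{ under \eqref{eq:onesided}},
\]
and assume $\zeta\le\mu\Lambda^{-5}/(2\rho)$. Put $\Theta_*=\Lambda^{-3}[M^\top,-M^\top z^*]$. Then
\[
\norms{\Theta_*}_F\le\Lambda^{-3}(\sqrt n\Lambda+\Lambda^2)\le1.
\]
Write $E(z)=\phi(z)-\phi^*$. Convexity and~\eqref{eq:smooth} give
\begin{equation}\label{eq:key}
\dotprod{F(z)}{\Theta_*\bar z}\ge\Lambda^{-3}E(z),\qquad\norms{F(z)}^2\le2\Lambda^3E(z).
\end{equation}
We show by induction that every $K_t$ contains the Frobenius ball $\mathcal B$ of radius $\mu$ about $\Theta_*$. This holds for $K_0$.

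\paragraph{The choice in line 3 exists.}
Suppose that $\mathcal B\subset K_t$. In case (a), write
\[
(1-\lambda)C_t+\lambda\Theta_*=[A_\lambda,b_\lambda],\qquad A_\lambda\in\R^{n\times n}.
\]
For $\lambda\in[0,s]$ this matrix lies in $(1-s)C_t+sK_t$ and has norm at most $2$. The polynomial $\det A_\lambda$ has degree at most $n$, and $|\det A_1|\ge\Lambda^{-4n}$. By~\eqref{eq:cheb}, some $\lambda\in[0,s]$ has $|\det A_\lambda|\ge(s\Lambda^{-4}/4)^n$. The point $z=-A_\lambda^{-1}b_\lambda$ then satisfies
\[
\norms z\le\frac{2^n}{|\det A_\lambda|}\le(24n^2\Lambda^4)^n\le\frac\rho2,
\]
and so $\norms{\bar z}\le\rho$.

Under~\eqref{eq:onesided}, we use that $(1-s)C_t+sK_t$ contains the ball of radius $s\mu$ about $\Theta^0=(1-s)C_t+s\Theta_*$. Let $u$ be a unit null vector of $\Theta^0$ with $u_{n+1}\ge0$. Put
\begin{equation}\label{eq:perturb}
v=u+\frac{s\mu}{2}e_{n+1},\qquad\Theta=\Theta^0-\frac{\Theta^0vv^\top}{\norms v^2}.
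\end{equation}
Then $1\le\norms v\le2$, $\Theta v=0$, and $\norms{\Theta-\Theta^0}_F\le s\mu$. The vector $\bar z=v/v_{n+1}$ has norm at most $4/(s\mu)\le12n^2\Lambda^{15}\le\rho$.

\paragraph{The cut preserves $\mathcal B$.}
Suppose that the method does not stop at $z=z_t$. Write $g=g_t$ and $F=F(z)$. Then $\norms g>\Lambda^{-5}/\norms{\bar z}$, so $\norms{g-F}\le\mu\norms g/2$. Consequently
\begin{equation}\label{eq:direction}
\norms F\ge\frac{1}{2\Lambda^5\norms{\bar z}},\qquad\norms{\frac g{\norms g}-\frac F{\norms F}}\le\mu.
\end{equation}
Let $\gamma=\dotprod F{\Theta_*\bar z}/(\norms F\norms{\bar z})$. By~\eqref{eq:key} and~\eqref{eq:direction},
\[
\gamma\ge\frac{\norms F}{2\Lambda^6\norms{\bar z}}\ge\frac1{4\Lambda^{11}\norms{\bar z}^2}.
\]
This is at least $2\mu$ in case (a). It is also at least $2\mu$ under~\eqref{eq:onesided} when $\norms z<\Lambda$. If~\eqref{eq:onesided} holds and $\norms z\ge\Lambda$, then $E(z)\ge\norms{\bar z}/(2\Lambda)$, and~\eqref{eq:key} gives
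\[
\gamma\ge\frac{\sqrt{E(z)}}{\sqrt2\,\Lambda^{9/2}\norms{\bar z}}\ge\frac1{2\Lambda^5\sqrt\rho}=\frac{\Lambda^{-14}}2\ge2\mu.
\]
In every case, each $\Theta\in\mathcal B$ satisfies
\[
\frac{\dotprod g{\Theta\bar z}}{\norms g\norms{\bar z}}\ge\gamma-\mu\norms{\Theta_*}-\mu\ge0.
\]
This completes the induction.

\paragraph{Number of iterations.}
Write $\Theta_t=(1-s)C_t+s\Theta'$ with $\Theta'\in K_t$. The linear functional $\ell(\Theta)=\dotprod{g_t}{\Theta\bar z_t}$ is nonzero and vanishes at $\Theta_t$. By Gr\"unbaum's theorem, the set $K'=\{\Theta\in K_t:\ell(\Theta)\le\ell(C_t)\}$ has volume at least $\operatorname{vol}(K_t)/e$.

The set $(1-s)K'+s\Theta'$ lies in $K_t\cap\{\ell\le0\}$, and $(1-s)^k\ge1/e$. Thus each cut removes at least an $e^{-2}$ fraction of the volume. Since $\operatorname{vol}(\mathcal B)/\operatorname{vol}(K_0)=(\mu/2)^k$, there are at most $e^2k\log(2/\mu)$ cuts. This is $O(n^3\log\Lambda)$ in case (a) and $O(n^2\log\Lambda)$ under~\eqref{eq:onesided}.

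When the method stops, \eqref{eq:key} gives
\[
E(z_t)\le\Lambda^3(\norms{g_t}+\zeta)\norms{\bar z_t}\le2\Lambda^{-2}\le\Lambda^{-1}.
\]

\paragraph{Case (b).}
We cannot add a quadratic regularizer, because its scrambled gradient is unknown. We use the reflection of $\phi$ instead:
\[
\psi(z)=E(z)+\Lambda^{-5}E(-z),\qquad\nabla\psi(z)=M\big(F(z)-\Lambda^{-5}F(-z)\big).
\]
This function is convex and $2\Lambda$-smooth, and two calls give its scrambled gradient within $2\zeta$. Smoothness of $\phi$ gives $\psi^*\le\psi(z^*)\le2\Lambda^{-2}$. Also $\psi\ge\Lambda^{-5}\phi^{\rm ev}$. Hence, for $\norms z\ge\Lambda^5$,
\[
\psi(z)-\psi^*\ge\Lambda^{-6}\norms z-2\Lambda^{-2}\ge\Lambda^{-7}\norms z.
\]
So $\psi$ has a minimizer of norm below $\Lambda^5$, and it satisfies~\eqref{eq:onesided} with $\Lambda^7$ in place of $\Lambda$. Algorithm~\ref{alg:cut}, applied to $\psi$ with this parameter, returns $z$ with
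\[
E(z)\le\psi(z)\le2\Lambda^{-2}+\Lambda^{-7}\le\Lambda^{-1}.
\]
All radii and tolerances are fixed powers of $\Lambda$, as claimed. \qed

\begin{remark}[Arithmetic cost]
Case (b) can be run with polynomially many operations, at the price of polynomially more calls. Keep an ellipsoid containing $\mathcal B$ in place of $K_t$. If its center lies outside $K_0$, separate it from $K_0$. Otherwise apply~\eqref{eq:perturb} with the center as $\Theta^0$. By symmetry the ellipsoid contains the ball of radius $\mu$ about its center. The cut therefore meets the ellipsoid shrunk by $1/(k+1)$, and the shallow-cut ellipsoid method~\cite[Section~3.3]{GLS} applies.
\end{remark}

\section{Proof of Theorem~\ref{th:common}}\label{app:common}
By Assumption~\ref{ass:common}, every combination of $f_1^{\rm ev},f_2^{\rm ev},f_3^{\rm ev}$ with coefficients summing to zero can be evaluated exactly with $O(1)$ calls. By~\eqref{eq:fd}, the accuracy of its gradient does not affect the number of calls.

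Apply Lemma~\ref{lem:embed} to $f_+=f_1^{\rm ev}+f_2^{\rm ev}$ and $f_-=2f_3^{\rm ev}$. Here $H=8$, and the spaces $V_1+V_2$ and $V_3$ are $2\Gamma$-independent. We work on the event of the lemma and put $\Lambda=32\Gamma^2\sigma^2$. Then $F=\nabla D$, the function $\phi$ is even and $\Lambda$-smooth, $\phi(0)=0$, and $\norms M=\norms{M^{-1}}\le\Lambda$. By~\eqref{eq:growth} and Lemma~\ref{lem:embed}(i),
\[
\phi(z)\ge\norms z/\Lambda\qquad\text{for }\norms z\ge\Lambda.
\]

\paragraph{Finding the points $z_j$.}
The field $F-\Lambda^{-3}e_j$ is a scrambled gradient of
\[
\phi_j(z)=\phi(z)-\Lambda^{-3}\dotprod{Me_j}z.
\]
For $\norms z\ge\Lambda$ we have $\phi_j(z)>0=\phi_j(0)$, so $\phi_j$ has a minimizer of norm below $\Lambda$. Moreover $\phi_j^{\rm ev}=2\phi$. Theorem~\ref{th:scrambled}(b), with $\Lambda^{12}$ in place of $\Lambda$, returns $z_j$ with $\phi_j(z_j)-\phi_j^*\le\Lambda^{-12}$. By~\eqref{eq:smooth},
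\[
\norms{F(z_j)-\Lambda^{-3}e_j}\le\Lambda\sqrt{2\Lambda^{-11}}\le\Lambda^{-4}.
\]
The $n$ runs take $O(n^2\log\Lambda)$ parallel rounds and $O(n^4\log\Lambda)$ calls. Line~5 takes one more round and $O(nd)$ calls. This gives the stated $N_0$ and $T_0$.

\paragraph{The gradients at these points span all features.}
Put $h_{ij}=\nabla f_i^{\rm ev}(RUz_j)/(LR)\in V_i$, so that $F(z_j)=U^\top(h_{1j}+h_{2j}-2h_{3j})$. The matrix with columns $F(z_j)$ has smallest singular value at least $\Lambda^{-3}-\sqrt n\Lambda^{-4}\ge\Lambda^{-3}/2$.

Let $(v_1,v_2,v_3)\in V_1\times V_2\times V_3$ consist of one unit vector and two zeros. There is $\alpha\in\R^n$ with
\[
\sum_j\alpha_jF(z_j)=U^\top(v_1+v_2-2v_3),\qquad\sum_j|\alpha_j|\le4\sqrt n\,\sigma\Lambda^3\le\Lambda^4.
\]
The map $U^\top$ is injective on $V_1+V_2+V_3$, and this sum is direct. Therefore
\begin{equation}\label{eq:span}
\sum_j\alpha_jh_{ij}=v_i,\qquad i=1,2,3.
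\end{equation}

\paragraph{The convex system.}
For $i=1,2$, let $X_i$ project orthogonally onto $V_1\oplus V_2\oplus V_3$ and then take the component in $V_i$. Let $X_3=I-X_1-X_2$. These maps have norm at most $3\Gamma$, and each $X_i$ annihilates the other two feature spaces. So the system in line~7 is feasible.

Now take any solution. For $\{a,b,i\}=\{1,2,3\}$ it satisfies $\norms{X_i(h_{aj}-h_{bj})}\le6\Gamma\zeta$. By~\eqref{eq:span}, the restriction of $X_i$ to $V_a$ has norm at most $\lambda:=6\Gamma\Lambda^4\zeta$ whenever $a\ne i$. Since $X_1-I=-X_2-X_3$, taking adjoints gives
\[
\norms{\Pi_1(P-I)}\le2\lambda,\qquad\norms{\Pi_2P}\le\lambda.
\]

\paragraph{The remaining noise.}
Formula~\eqref{eq:clean} equals $f(x,\xi)-f_2(0)+\delta'(x)$, where
\[
\delta'(x)=\big[f_1(Px)-f_1(x)\big]-\big[f_2(Px)-f_2(0)\big].
\]
Let $\norms x\le\Gamma R$ and $\lambda\le1$. Then $\norms{\nabla f_1(x)}\le2\Gamma LR$. By smoothness and $f_i=f_i\circ\Pi_i$, the two brackets are at most $6\lambda\Gamma^2LR^2$ and $2\lambda\Gamma^2LR^2$ in absolute value. It remains to choose $\zeta$ so that $\lambda\le\min\{1,\Delta/(8\Gamma^2LR^2)\}$. \qed

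\section{Proof of Theorem~\ref{th:one}}\label{app:one}
Apply Lemma~\ref{lem:embed} with $H=1$ to
\[
f_+=\sum_{w_i>0}w_if_i,\qquad f_-=\sum_{w_i<0}|w_i|f_i.
\]
We work on its event and put $\Lambda=32\Gamma^3\sigma^2LR^2/\varepsilon$, which is at most $\Lambda_0^{O(1)}$.

By Lemma~\ref{lem:embed}(i) there is $z^*$ with $\Pi_VRUz^*=\Pi_Vx^*$ and $\norms{z^*}\le\sigma$. The point $RUz^*$ minimizes every loss, so $z^*$ minimizes $\phi$. Since $|w_i|\ge1/(\Gamma m)$,
\[
f(RUz)-f^*\le\Gamma LR^2(\phi(z)-\phi^*).
\]
Thus $\phi(z)-\phi^*\le1/\Lambda$ implies that $RUz$ is an $\varepsilon$-solution. The function $\phi$ and the field $F=\nabla D$ satisfy the hypotheses of Theorem~\ref{th:scrambled}.

In case (b) we also use $(f_++f_-)^{\rm ev}\ge f^{\rm ev}/\Gamma$. By~\eqref{eq:growth}, this gives $\phi^{\rm ev}(z)\ge\norms z/(\Gamma^3\sigma)$ for $\norms z\ge\Gamma\sigma$. So Theorem~\ref{th:scrambled}(b) applies.

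By Assumption~\ref{ass:one}, $m$ calls give $D(z)$ within $\Delta_0/(LR^2)$. Let $\zeta$ be the tolerance in the relevant part of Theorem~\ref{th:scrambled}, and take $\tau=\zeta/\Lambda^2$. By~\eqref{eq:fd}, one round of $2mn$ calls gives $F(z)$ within $\zeta$, provided that $\Delta_0\le LR^2\zeta^2/\Lambda^3$. The hypothesis on $\Delta_0$ ensures this when $c$ is large enough. The bounds on $N$, $T$ and the query norms now follow from Theorem~\ref{th:scrambled} and the bound on $\norms U$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{Part (a).}
It is enough to construct two interpolating families $(f_i^+)$ and $(f_i^-)$ with minimum value zero and the prescribed feature spaces, such that
\[
\sum_iw_if_i^+=\sum_iw_if_i^-,\qquad\inf_x\big(f^+(x)+f^-(x)\big)>0.
\]
Here $f^\pm$ are the two averages. The oracle $(f_i^++f_i^-)/2$ is then admissible for both families, and they have no common $\varepsilon$-solution for small $\varepsilon$.

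If $w_j=0$, take $u\in V_j$ of norm $R$ and put
\[
f_j^\pm(x)=\frac L2\norms{\Pi_jx\mp u}^2,\qquad f_i^\pm(x)=\frac L2\max\{\norms{\Pi_ix}-R,0\}^2\quad(i\ne j).
\]
These families are interpolated at $\pm u$, and $f^++f^-\ge LR^2/m$.

Otherwise no weight vanishes, and $\dim V_++\dim V_->\dim V$ for $V=V_++V_-$. Consider the symmetric operators on $V$ given by
\[
A_t=(1-t)\sum_{w_i>0}w_i\Pi_i+t\sum_{w_i<0}w_i\Pi_i.
\]
For $t$ near $0$ there are at least $\dim V_+$ positive eigenvalues. For $t$ near $1$ there are at least $\dim V_-$ negative ones. Hence $A_tu=0$ for some $t\in(0,1)$ and some $u\in V$ of norm $R$.

Let $c_i=1-t$ if $w_i>0$, and $c_i=t$ otherwise. Put
\[
f_i^\pm(x)=\frac{Lc_i}2\norms{\Pi_i(x\mp u)}^2.
\]
Both signed sums equal $\frac L2\dotprod{\Pi_Vx}{A_t\Pi_Vx}$. Also $f^++f^-\ge\frac Lm\sum_ic_i\norms{\Pi_iu}^2>0$.

\paragraph{Part (b).}
By scaling, take $L=64$, $R=1$ and $\varepsilon=1/16$. Let $k=d/3$ and $h=k^{-1/2}$, and write $x=(u_j,v_j,t_j)_{j\le k}$. For $s\in\{-1,1\}^k$ define
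\begin{align*}
q_1(x)&=\sum_j\big[(t_j-hs_j)^2+(u_j+s_jv_j)^2\big],\\
q_2(x)&=\sum_j\big[(t_j-hs_j)^2+(2u_j+s_jv_j/2)^2\big],\\
q_3(x)&=\sum_j\big[(t_j-u_j/2-hs_j)^2+(u_j+s_j(v_j-h/2))^2\big].
\end{align*}
Expanding the squares shows that
\[
q_i(x)=p_i(x)+2\sum_js_j(u_jv_j-ht_j),
\]
where $p_i$ does not depend on $s$. The term containing $s$ is the same for all three functions. Put
\[
f_i=\chi\circ q_i,\qquad
\chi(q)=\begin{cases}0,&q\le1/4,\\4(q-1/4)^2,&1/4\le q\le3/8,\\q-5/16,&q\ge3/8.\end{cases}
\]

Each $f_i$ is convex and non-negative. We have $\norms{\nabla^2q_i}\le9$, and hence $\norms{\nabla q_i}^2\le18q_i$. So the smoothness constant of $f_i$ is at most $9+8\cdot18\cdot\frac38<64$. At the unit vector $x^*=(0,0,hs_j)_{j\le k}$ we have $q_1=q_2=0$ and $q_3=1/4$, so all three losses vanish there.

In block $j$, the losses are invariant along $(1,-s_j,0)$, $(1,-4s_j,0)$ and $(1,-s_j,1/2)$, respectively. These vectors span $\R^3$. Therefore $V_1\cap V_2\cap V_3=\{0\}$.

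Let the noise be $\delta(x)=-2\sum_js_j(u_jv_j-ht_j)$. Call $x$ \emph{revealing} if $q_i(x)\le3/8$ for some $i$. At any other point the oracle returns $p_i(x)-5/16$, which does not depend on $s$, and $f(x)>\varepsilon$.

Draw $s$ uniformly and fix $x$ and $i$. Then $q_i(x)\ge\norms{y-hs}^2$ for a vector $y\in\R^k$ that does not depend on $s$. Each coordinate with $s_jy_j\le0$ contributes at least $1/k$. By Hoeffding's inequality,
\[
\mathbb P\big(q_i(x)\le3/8\big)\le\mathbb P\big(\operatorname{Bin}(k,1/2)\le3k/8\big)\le e^{-k/32}.
\]

Fix the random seed of the method, and run it with the replies $p_i-5/16$. Its $T$ queries and its output do not depend on $s$. With probability at least $1-3(T+1)e^{-d/96}$, none of them is revealing. In that event the actual run coincides with this one and fails. Averaging over the seed, and then choosing the worst $s$, proves the claim. \qed

\end{document}
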